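# Exact Learning of the Decisions of Typical Committees

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee of $r$ members, each with a linear ordering of $N$ alternatives, settles every pair by majority. Salant proved that exact learning of its decisions may require all $\binom N2$ of them, even with a teacher, and asked whether fewer suffice on average. We answer this question for every fixed odd $r$. On average, a teacher needs $\Theta(N)$ examples and an independent learner needs $rN\log_2N+O(N)$ questions. The learner runs in polynomial time and is correct on every committee. The same bounds hold for an arbitrary committee whose members' utilities are perturbed by Laplace noise of any fixed size.

## 1 Introduction

Suppose that an odd number $r\ge3$ of people vote on pairs drawn from a set of $N$ alternatives, and that only the winner of each vote is announced. Each member votes according to a linear ordering. The outcomes form a tournament, which may contain cycles. How many outcomes must an outsider see in order to be certain of all the others?

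For a single decision-maker the answers are classical. A teacher needs $N-1$ examples (Rubinstein [8]). An independent learner needs $N\log N+O(N)$ questions (see [7]). Approximate prediction is possible from $O(N)$ random examples (Kalai [6]).¹

Salant [9] (see also the journal version [10]) showed that for committees, exact and approximate learning are far apart. For fixed $r$, approximate prediction still takes $O(N)$ examples. Exact learning takes $\binom N2$ examples in the worst case, with or without a teacher, and adding one alternative to a known tournament may take $N$ questions. These worst-case values are exact. Salant left open whether fewer examples or questions suffice when the members' orderings are uniform and independent [9, Section 6]. We know of no earlier subquadratic bound for this problem, even for three members.

We solve the problem for the wider class of *$\lambda$-random committees*, defined in Section 2. This class includes uniform independent orderings. It also includes any committee, however chosen, after a small random perturbation of its members' utilities.

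**Theorem 1.** The tournament of a $\lambda$-random committee can be described exactly by $O(N)$ examples in expectation. No committee's tournament can be described by fewer than $N-1$ examples.

Thus, for typical committees, the linear bound known for approximate learning holds for exact description as well. The student need not assume that the committee is random: the examples exclude every other tournament that $r$ members can induce.

For an independent learner we also determine the leading constant.

**Theorem 2.** There is a deterministic polynomial-time learner that discovers the tournament of every $r$-member committee, and that asks at most $rN\log N+O(N)$ questions in expectation when the committee is $\lambda$-random. Every learner that is always correct asks at least $rN\log N-O(N)$ questions in expectation on such a committee.

Both upper bounds come from a result about searching.

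**Theorem 3.** Suppose that the choices of a $\lambda$-random committee on $N+1$ alternatives are known on the first $N$ of them. The choices involving the last alternative can be determined with certainty from at most $r\log N+O(1)$ questions in expectation.

The main obstacle is that one tournament may be induced by very different lists of orderings, and a deduction is valid only if it holds for all of them. In Section 3 we show that for a random committee these lists almost coincide, up to the names of the members. In Section 4 we use this to find alternatives against which a chosen member casts the deciding vote. This permits a binary search in that member's ordering.

The first step of the proof rests on the lexicographic Ramsey theorem of Fishburn and Graham [4]. Subtournaments that constrain a voter in every inducing profile, together with Ramsey's theorem, were used by Brandt and Frank [2] to prove that recognizing the tournaments of $r$-member committees is NP-complete. Recovery of individual preferences from a majority relation has also been studied in the different setting of house allocation [1].

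¹ Throughout, $\log$ is to base 2, and $r$ and $\lambda$ are fixed. Implied constants, and the positive constants $c$ and $C$, depend only on $r$ and $\lambda$. In all asymptotic estimates $N$ is sufficiently large.

## 2 Preliminaries

Let $r=2k+1$ and let $X$ be a set of $N$ alternatives. A *profile* is a list $(\succ_1,\dots,\succ_r)$ of linear orderings of $X$. Its tournament $T$ has the arc $u\to v$ if $u\succ_i v$ for at least $k+1$ members $i$. Any profile with tournament $T$ is a *realization* of $T$. The class of tournaments that have a realization is denoted by *rMaj*.

An *example* is an arc of $T$, and a *question* asks for the arc between two given alternatives. A set of examples *describes* $T$ if no other tournament in *rMaj* contains them all. This is the notion of [8, 9]; in learning theory such a set is called a teaching set [5].

To define random profiles, we give each alternative a vector of $r$ *scores*. Member $i$ ranks the alternatives by their $i$-th scores. We identify an alternative with its score vector.

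**Definition 2.1.** Let $0<\lambda\le1$. A committee is *$\lambda$-random* if the score vectors are independent, and each has a density on $(0,1)^r$ with values in $[\lambda,1/\lambda]$.

The densities may differ between alternatives, and the learner knows neither them nor $\lambda$. The case $\lambda=1$ gives uniform independent orderings.

Let $\Phi$ be the distribution function of the Laplace density $\frac12e^{-|t|}$. For a second example, take arbitrary utilities in $[0,1]$ and add to each an independent Laplace variable multiplied by $\eta>0$. The increasing map $t\mapsto\Phi(t/\eta)$ shows that this committee is $\lambda$-random with $\lambda=e^{-r/\eta}$. Our bounds are therefore smoothed bounds, in the spirit of Spielman and Teng [11].

We write $|x|=\sum_j|x_j|$, and call this the *norm* of $x$. We write $\|x\|=\max_j|x_j|$, and $x_{-i}$ for $x$ without its $i$-th coordinate.

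It is convenient to change the scale of the scores. Consider a $\lambda$-random committee on $X$, or on $X$ and one further alternative $y$. Let $G_i$ be the average, over $x\in X$, of the distribution functions of $x_i$. Then $\lambda\le G_i'\le1/\lambda$ almost everywhere on $(0,1)$. Replace every $i$-th score $t$ by $\Phi^{-1}(G_i(t))$. The profile does not change, and the new scores have two properties.

**(N1)** The score vectors are independent. Each has a density between $ce^{-|x|}$ and $Ce^{-|x|}$ on $\mathbb R^r$.

**(N2)** For all $i$ and $t$, the expected number of $x\in X$ with $x_i<t$ is $N\Phi(t)$.

We use this scale from now on. We also assume, as is true almost surely, that no two alternatives share a coordinate.

## 3 What a committee's choices reveal about its members

### 3.1 Definitions

A *record* is a set of statements of the form $u\succ_i v$, called *comparisons*. A comparison is *true* if $u_i>v_i$. Given some known arcs, a record is *closed* if it obeys three rules.

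**(R1)** If it contains $u\succ_i v$ and $v\succ_i w$, then it contains $u\succ_i w$.

**(R2)** If $u\to v$, and it contains $v\succ_j u$ for $k$ members $j$, then it contains $u\succ_i v$ for each of the other members $i$.

**(R3)** If $a\to u\to b$, and it contains $b\succ_j a$ for all $j\ne i$, then it contains $a\succ_i u$ and $u\succ_i b$.

The comparisons of any profile consistent with the known arcs form a closed record. Only (R3) needs an explanation. The majorities for $a\to u$ and for $u\to b$ have a common member. That member ranks $a$ above $b$, and so must be $i$.

Hence a consistent profile that satisfies a record also satisfies its *closure*, the smallest closed record containing it. The closure can be computed in polynomial time.

We say that $u$ and $v$ are *tied outside $i$* in a record if, among the members other than $i$, it has $k$ ranking $u$ above $v$ and $k$ ranking $v$ above $u$. In this case (R2) turns the arc between $u$ and $v$ into a comparison of member $i$.

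Our deductions start from a small configuration. For each $i$, fix a set $S_i$ of $k$ members other than $i$. Fix $6r$ *model points* $a^{i,h},b^{i,h}\in\mathbb R^r$, where $1\le i\le r$ and $h\in\{-1,0,1\}$, no two sharing a coordinate, such that

- $a^{i,h}_i=3h+1$ and $b^{i,h}_i=3h-1$;
- $4<a^{i,h}_j<b^{i,h}_j$ for $j\in S_i$;
- $a^{i,h}_j<b^{i,h}_j<-4$ for the remaining $j\ne i$.

**Definition 3.1.** A *frame* is a tuple of $6r$ points, again denoted $a^{i,h},b^{i,h}$, that are ordered in every coordinate as the model points are. It is *wide* if all the intervals $I_{i,h}=(b^{i,h}_i,a^{i,h}_i)$ have length at least 1.

Boxes and cubes are open and axis-parallel. A set $P$ is *$s$-dense* in a region if it meets every cube of side $s$ contained in the region.

### 3.2 Dense sets of alternatives

In this subsection $P\subset\mathbb R^r$ is any finite set of alternatives, and all its arcs are known. We first show that every realization agrees with the true profile somewhere. We then show that the agreement spreads.

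We use the following theorem of Fishburn and Graham [4]. *For all $d$ and $n$ there is an $m$ such that every linear ordering of $\{1,\dots,m\}^d$ is lexicographic on some subgrid $A_1\times\dots\times A_d$ with all $|A_j|=n$.* Here the priority of the coordinates, and the direction of each coordinate, may be arbitrary.

For $g\in\mathbb Z^r$, let $Q_g=\prod_j(2g_j-1,2g_j)$.

**Proposition 3.2.** *There is an integer $m\ge6r$, depending only on $r$, with the following property. If $P$ meets $Q_g$ for every $g\in\{1,\dots,m\}^r$, then every realization of the tournament of $P$ agrees, after renumbering its members, with the true profile on some wide frame in $P\cap(0,2m)^r$.*

*Proof.* Choose one point of $P$ in each $Q_g$. The realization then gives $r$ linear orderings of the grid. For large $m$, applying the Fishburn–Graham theorem $r$ times gives a subgrid with $6r$ values in each coordinate on which all these orderings are lexicographic. Let $j(\ell)$ be the leading coordinate of the $\ell$-th ordering, and let $\varepsilon_\ell\in\{\pm1\}$ be its direction.

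Every $\sigma\in\{\pm1\}^r$ is the sign pattern of the difference of two points of the subgrid. Since the realization induces the true tournament,
$$\operatorname{sign}\sum_\ell\varepsilon_\ell\,\sigma_{j(\ell)}=\operatorname{sign}\sum_j\sigma_j\qquad\text{for all }\sigma .$$
The right side depends on every coordinate, so $\ell\mapsto j(\ell)$ is a permutation. It is also nondecreasing in every coordinate, so all $\varepsilon_\ell$ equal 1. After renumbering, the realization is therefore true on all pairs of the subgrid that differ in every coordinate.

Choose $6r$ points of the subgrid ordered as the model points are. The corresponding points of $P$ differ by more than 1 in every coordinate, so they form a wide frame. □

Fix this $m$, and put $M=2m$ and $s_0=3^{-r}/14$.

**Proposition 3.3.** *Let $s\le s_0$, and let $P$ be $s$-dense in a box $B$. Suppose that a closed record contains all true comparisons within some wide frame in $P\cap B$. Then it contains $u\succ_i v$ whenever $u_i-v_i\ge3^rs$ and $u,v\in P\cap B$ are at distance at least 1 from the boundary of $B$.*

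*Proof.* Call a box *$t$-resolved* if the record contains $u\succ_i v$ for all $i$ and all points $u,v$ of $P$ in the box with $u_i-v_i\ge t$.

*Step 1: the box $B_0=\prod_jI_{j,0}$ is $s$-resolved.* Suppose that $u\in P$ has $u_j\in I_{j,h_j}$ for every $j$. By the definition of a frame, $a^{j,h_j}\to u\to b^{j,h_j}$. Rule (R3) gives $a^{j,h_j}\succ_ju\succ_jb^{j,h_j}$. By (R1), the record contains member $j$'s true comparison of any two such points with different values of $h_j$.

Now let $u,v\in P\cap B_0$ with $u_i-v_i\ge s$. Choose $w\in P$ with $v_i<w_i<u_i$, with $w_j\in I_{j,1}$ for $j\in S_i$, and with $w_j\in I_{j,-1}$ for the other $j\ne i$. In the record, $w$ is tied outside $i$ with both $u$ and $v$. Rule (R2) gives $u\succ_iw\succ_iv$.

*Step 2: extending one side.* Suppose that $J=J_1\times\dots\times J_r\subseteq B$ is $t$-resolved, where $s\le t\le1/12$ and $J_1$ has length at least $1/2$. Let $J[d]$ be obtained from $J$ by replacing $J_1$ with the first side of $B$, and trimming $d$ from both ends of every other side. We claim that $J[7t]$ is $3t$-resolved.

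Let $u\in P\cap J[3t]$ and $i\ne1$. For $j\ne1$, the side $J_j$ contains an interval of length $3t$ on each side of $u_j$. The side $J_1$ contains such an interval on at least one side of $u_1$. We can thus choose one such interval for each $j\ne i$, with $k$ of them above $u$ and $k$ below.

Choose $a,b\in P$ with $a_i\in(u_i,u_i+t)$ and $b_i\in(u_i-t,u_i)$, such that for $j\ne i$ the coordinate $a_j$ lies in the lowest third of the chosen interval and $b_j$ lies in its highest third. Then $a\to u\to b$. Both $a$ and $b$ lie in $J$, so the record has $b\succ_ja$ for all $j\ne i$. By (R3), it has $a\succ_iu\succ_ib$.

If $v\in P\cap J[3t]$ and $u_i-v_i\ge3t$, the point $a'$ chosen in the same way for $v$ satisfies $b_i-a'_i>t$. Thus $u\succ_ib\succ_ia'\succ_iv$. This proves the claim in the coordinates $i\ne1$, even in the larger box $J[3t]$.

For the first coordinate, let $u,v\in P\cap J[7t]$ with $u_1-v_1\ge t$. Choose $w\in P$ with $v_1<w_1<u_1$, such that $w_j-\max(u_j,v_j)\in(3t,4t)$ for $k$ coordinates $j\ne1$, and $\min(u_j,v_j)-w_j\in(3t,4t)$ for the other $k$. Then $w\in J[3t]$. By the previous paragraph, $w$ is tied outside 1 with $u$ and with $v$. Hence $u\succ_1w\succ_1v$.

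*Step 3.* Starting from $B_0$, apply Step 2 to the $r$ coordinates in turn, with $t=s,3s,\dots,3^{r-1}s$. The total trimmed from any end of a side is less than $\frac72\,3^rs\le\frac14$. So each side has length at least $1/2$ when its turn comes. The final box is $3^rs$-resolved and contains all the points in the statement. □

### 3.3 Random committees

We now define a record that the learner can compute from the tournament $T$ on $X$ alone. Put $L=6r+(2(M+2)/s_0)^r$.

**Definition 3.4.** A tuple of $6r$ alternatives is *certified* if it lies in a set $A\subseteq X$ of size at most $L$ such that every realization of $T$ restricted to $A$ orders the tuple, after renumbering, as the model points are ordered. For each certified tuple, take the closure in $T$ of these model comparisons. Let $K$ be the largest of these closures, with ties broken by a fixed rule. If no tuple is certified, let $K$ be empty.

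Since $L$ is a constant, $K$ can be computed in polynomial time. For every $T$ in *rMaj*,

$$\text{every realization of }T\text{ satisfies }K\text{ after renumbering.}\tag{1}$$

We renumber the true members, and the coordinates with them, so that $K$ is true. This renumbering depends on the scores. It does not affect our probability estimates, because the events and counts that we estimate from (N1) and (N2) are invariant under it.

Put
$$\gamma=\frac1{20r},\qquad s=\frac1{\ln N},\qquad R_\ell=(1-\ell\gamma)\ln N\quad(\ell=1,2,3,4).$$
The gaps between these radii tend to infinity. An alternative is *central* if its norm is at most $R_4$, and *remote* otherwise. We call $X$ *typical* if the following hold before the renumbering.

**(T1)** Every cell of the grid $\frac s2\mathbb Z^r$ that meets the ball $|x|\le R_1$ contains between half and twice its expected number of elements of $X$.

**(T2)** At most $N^{5\gamma/2}$ elements of $X$ have norm greater than $R_2$, and at most $N^{5\gamma}$ are remote.

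**(T3)** For all $i$ and all $t\in\frac14\mathbb Z$ with $|t|\le R_3+2$, the number $n_i(t)$ of $x\in X$ with $x_i<t$ satisfies $|n_i(t)-N\Phi(t)|\le Ne^{-|t|}/100$.

By Proposition A.1, $X$ is typical with probability $1-O(N^{-2})$. We use only three consequences of (T1), which hold in any numbering:

- $X$ is $s$-dense in the ball of radius $R_1$.
- Each $Q_g\subset(0,M)^r$ contains at least $cN$ alternatives.
- Any interval of length $O(s)$ contains the $i$-th scores of $O(sN)$ alternatives of that ball.

**Proposition 3.5.** *If $X$ is typical, then $K$ contains $u\succ_iv$ whenever $|u|,|v|\le R_2$ and $u_i-v_i\ge1/4$.*

*Proof.* Let $F$ be any wide frame in $X\cap(0,M)^r$, and let $K_F$ be the closure of its true comparisons. Put $t=3^rs$. We first show that

$$K_F\text{ contains }u\succ_iv\text{ whenever }|u|,|v|\le R_2\text{ and }u_i-v_i\ge5t.\tag{2}$$

For $|x|\le R_2$, the box $B(x)=\prod_j(-|x_j|-M-1,\ |x_j|+M+1)$ contains $F$ and lies in the ball of radius $R_1$. So Proposition 3.3 applies to it. Choose $z,z'\in X$ with $z_i\in(u_i-2t,u_i-t)$ and $z'_i\in(v_i+t,v_i+2t)$, and with all other coordinates in $(0,1)$. Let $e_i$ be the $i$-th unit vector. The boxes $B(u)$, $B(R_2e_i)$ and $B(v)$ give, respectively, $u\succ_iz$, $z\succ_iz'$ and $z'\succ_iv$. This proves (2). By (T1) and (T2), it follows that $K_F$ misses only $o(N^2)$ true comparisons.

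Next, fix $6r$ cubes $Q_g\subset(0,M)^r$ whose indices are ordered as the model points are. A *transversal*, consisting of one alternative from each of these cubes, is a wide frame.

Every transversal is certified. To see this, add to it one alternative from each cell of the grid $\frac{s_0}2\mathbb Z^r$ inside $(-1,M+1)^r$. The resulting set $A$ has size at most $L$ and is $s_0$-dense in that box. By Proposition 3.2, any realization on $A$ is true, after renumbering, on some wide frame. Its comparisons form a closed record. By Proposition 3.3, it is then true on all pairs in $(0,M)^r$ whose scores differ by at least $1/14$, and in particular on the transversal.

By its maximality, $K$ also misses only $o(N^2)$ true comparisons. Each of the fixed cubes contains at least $cN$ alternatives. So, with probability $1-o(1)$, all true comparisons of a uniformly chosen transversal $F$ belong to $K$. For such an $F$ we have $K_F\subseteq K$, and (2) completes the proof. □

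The learner does not see the scores, but can estimate them from $K$. For $p\in\mathbb Z^r$ with $|p|\le R_3$, let $X(p)$ be the set of $v\in X$ such that, for every member $i$, the record $K$ ranks $v$ above at least $N\Phi(p_i-1)$ alternatives and below at least $N(1-\Phi(p_i+1))$ alternatives. For $|p|>R_3$, let $X(p)$ be empty.

**Proposition 3.6.** *If $X$ is typical and $|p|\le R_3$, then*
$$\emptyset\ne\{v\in X:\|v-p\|\le\tfrac12\}\subseteq X(p)\subseteq\{v\in X:\|v-p\|<2\}.$$

*Proof.* The first set is nonempty by density. Since $|\Phi(t\pm\frac14)-\Phi(t)|\ge e^{-|t|}/20$, and $Ne^{-|t|}\ge cN^{3\gamma}$ for the values of $t$ in (T3), these values satisfy
$$N\Phi(t-\tfrac14)+N^{5\gamma/2}<n_i(t)<N\Phi(t+\tfrac14)-N^{5\gamma/2}.$$

If $\|v-p\|\le\frac12$, then by Proposition 3.5 and (T2), the record ranks $v$ above at least $n_i(p_i-\frac34)-N^{5\gamma/2}>N\Phi(p_i-1)$ alternatives for member $i$. If instead $v_i\le p_i-2$, then at most $n_i(p_i-2)<N\Phi(p_i-1)$ alternatives are truly below $v$, so $v\notin X(p)$. The counts of alternatives above $v$ are handled symmetrically. □

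To compare two alternatives with close $i$-th scores, we look for a third that lies between them and is tied outside $i$ with both. The next observation lets us look in a region that is not too sparsely populated.

**Proposition 3.7.** *Let $x,x'\in\mathbb R^{r-1}$ and let $d$ be a positive integer. There is a $q\in\mathbb Z^{r-1}$ that exceeds both $x$ and $x'$ by at least $d$ in $k$ coordinates, is below both by at least $d$ in the other $k$, and satisfies*
$$|q|\le\tfrac12(|x|+|x'|)+(d+1)r.$$

*Proof.* Put $q_j^+=\lceil\max(x_j,x'_j,0)\rceil+d$ and $q_j^-=\lfloor\min(x_j,x'_j,0)\rfloor-d$. Then $|q_j^+|+|q_j^-|\le|x_j|+|x'_j|+2d+2$. Form one vector by taking $q^+_j$ in $k$ coordinates and $q_j^-$ in the others. Form a second by the opposite choices. The one with smaller norm satisfies the bound. □

We say that such a $q$ *straddles $x$ and $x'$ with margin $d$*.

For a member $i$ and $q\in\mathbb Z^{r-1}$, the *tube* of $q$ is $\{x:\|x_{-i}-q\|<\frac12\}$. Given alternatives $u$ and $v$, divide the interval between $u_i$ and $v_i$ into three consecutive parts on which $\Phi$ increases equally. The triple $(u,v,i)$ is *separated* if, for each of the three parts and each $q$ with
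$$|q|\le\tfrac12(|u_{-i}|+|v_{-i}|)+12r,\tag{3}$$
the tube of $q$ contains an element of $X$ whose $i$-th score lies in that part. We call these elements *witnesses*. If $|u_i-v_i|\le11$, every witness $w$ satisfies
$$|w|\le\tfrac12(|u|+|v|)+O(1).\tag{4}$$
By Proposition A.2, a given triple fails to be separated with probability $O(1/N)$.

Say that $u$ *dominates* $v$ in a record if the record contains $u\succ_iv$ for all $i$. Let $W$ be the least number of chains of the domination order of $K$ that partition $X$. Let $U$ be the number of true comparisons between central alternatives that are missing from $K$. We write $\mathbb E'$ for expectation restricted to the event that $X$ is typical.

**Proposition 3.8.** $\mathbb E'U=O(N)$ *and* $\mathbb E'W=O(N^{1-1/(2r)}\log N)$.

*Proof.* Let $X$ be typical, let $u,v$ be central with $u_i>v_i$, and suppose that $(u,v,i)$ is separated. We show that $K$ contains $u\succ_iv$. By Proposition 3.5 we may assume that $u_i-v_i<\frac14$.

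Let $q$ straddle $u_{-i}$ and $v_{-i}$ with margin 1, and take a witness $w$ in its tube. By (4), $|w|\le R_2$. By Proposition 3.5, $w$ is tied outside $i$ with $u$ and with $v$. So $K$ contains $u\succ_iw\succ_iv$. Hence $U$ is at most the number of triples that are not separated, whose expectation is $O(N)$.

By Proposition A.3, $X$ splits into $\kappa$ chains of the true domination order, where $\mathbb E\kappa=O(N^{1-1/r}\log N)$. Suppose that $a$ central alternatives form an antichain in the domination order of $K$. By convexity, at least $\frac12(a^2/\kappa-a)$ of their pairs lie in a common true chain. Each such pair contributes to $U$. Therefore $a\le\kappa+\sqrt{2\kappa U}$.

By Dilworth's theorem [3], $W$ equals the size of a largest antichain. So $W\le N^{5\gamma}+\kappa+\sqrt{2\kappa U}$, and the Cauchy–Schwarz inequality gives the second bound. □

## 4 Exact learning of committees' choices

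### 4.1 The searching procedure

The learner knows the tournament $T$ on $X$ and wants the arcs between $X$ and a new alternative $y$. The plan is to locate $y$ roughly, run one binary search for each member, and then ask about the few pairs that remain undecided.

For each $i$, define $\alpha^i,\beta^i\in\mathbb Z^r$ by
$$(\alpha^i_j,\beta^i_j)=\begin{cases}(3,-3)&\text{if }j=i,\\(3,8)&\text{if }j\in S_i,\\(-8,-3)&\text{otherwise.}\end{cases}$$
The learner computes $K$ and the sets $X(p)$, and proceeds as follows. No question is asked twice.

**Step 1.** Go through the points $p\in\mathbb Z^r$ with $|p|\le R_4+r$ in order of increasing norm. For each $i$, choose $a\in X(p+\alpha^i)$ and $b\in X(p+\beta^i)$, and ask about $y$ against both. Stop at the first $p$ for which $a\to y\to b$ holds for all $i$. If there is no such $p$, go to Step 4. If a required set is empty, ask all $N$ questions and finish.

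**Step 2.** For each $i$, let $q$ straddle $p_{-i}$ and $0$ with margin 8. Let $Y_i$ be the union of the sets $X(p')$ with $p'_{-i}=q$. List $Y_i$ from top to bottom in an order that extends member $i$'s comparisons in $K$. Add a dummy entry at the top that beats $y$, and one at the bottom that loses to $y$. By bisection, find consecutive entries $a$ above $b$ with $a\to y\to b$. Of the answers obtained in this search, keep those for $a$ and $b$ and *discard* the others.

**Step 3.** Let $K'$ be the closure of $K$ with respect to $T$ and the kept answers. For $v\in X$, infer the arc between $y$ and $v$ in each of these cases:

- $K'$ contains all $r$ comparisons of $y$ with $v$.
- Some $z\in X$ dominates $y$ in $K'$, and $v\to z$. Then $v\to y$.
- Some $z\in X$ is dominated by $y$ in $K'$, and $z\to v$. Then $y\to v$.

Ask about every other $v$, and finish.

**Step 4.** Partition $X$ into $W$ chains of the domination order of $K$. In each chain, the alternatives that beat $y$ form an upper segment. Find this segment by bisection.

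All answers obtained in Steps 1, 3 and 4 are kept.

**Proposition 4.1.** *For every committee, the procedure runs in polynomial time and discards at most $r\lceil\log(N+1)\rceil$ answers. Its output is the only tournament in rMaj on $X\cup\{y\}$ that agrees with $T$ and with the kept answers.*

*Proof.* Bisection in Step 2 maintains an upper entry that beats $y$ and a lower entry that loses to $y$. It therefore ends within $\lceil\log(N+1)\rceil$ questions, whether or not the answers along the list are monotone. A minimum chain partition can be found by bipartite matching, and the other operations are clearly polynomial.

Take any profile consistent with $T$ and the kept answers. By (1), it satisfies $K$ after renumbering. Hence it satisfies $K'$, and all the inferences in Steps 3 and 4 are valid for it. □

### 4.2 The number of questions

**Proposition 4.2.** *For a $\lambda$-random committee on $X\cup\{y\}$, the expected number of kept answers is $O(1)$.*

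*Proof.* There are never more than $N$ answers, so atypical sets $X$ contribute $O(1/N)$. Assume that $X$ is typical. By Proposition 3.6, no set required in Step 1 is empty. We bound the contribution of each step.

*Step 1.* If $\|y-p\|\le\frac12$, then by Proposition 3.6 the test at $p$ succeeds. Indeed, $a$ is above $y$ in coordinate $i$ and in $S_i$, while $b$ is below $y$ in coordinate $i$ and in the remaining $k$ coordinates. So Step 1 finds a point $p$ whenever $y$ is central. Whether or not $y$ is central, it tries $O((1+|y|)^r)$ points. By (N1), this has expectation $O(1)$.

*Step 4.* This step is reached only if $y$ is remote. That event is independent of $X$ and has probability $O(N^{5\gamma-1})$. Since $1/(2r)=10\gamma$, Proposition 3.8 bounds the contribution by $O(N^{-5\gamma}\log^2N)$.

*Step 2.* At most $2r$ answers are kept. We note what they imply.

Suppose that Step 1 stopped at $p$. The pair $a,b$ tested there for member $i$ has $b_j-a_j>1$ for all $j\ne i$. By Proposition 3.5 and (R3), $K'$ contains $a\succ_iy\succ_ib$. Hence $\|y-p\|<5$ and $|y|\le R_4+6r$. Using Proposition 3.5 again, for all $v\in X$ and all $j$,

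$$\text{if }|v|\le R_2\text{ and }|v_j-p_j|\ge6,\text{ then }K'\text{ has member }j\text{'s comparison of }y\text{ and }v.\tag{5}$$

Every $z\in Y_i$ has $|z|\le R_2$ and $\|z_{-i}-q\|<2$. By (5), it is tied outside $i$ with $y$. So for the entries $a,b$ found by bisection, $K'$ contains $a\succ_iy$ and $y\succ_ib$, where a comparison with a dummy is omitted.

*Step 3, central alternatives.* We claim that if $v$ is central and $(y,v,i)$ is separated, then $K'$ contains member $i$'s comparison of $y$ and $v$. By (5), we may assume that $|v_i-y_i|<11$. We treat the case $y_i<v_i$; the other is symmetric.

The vector $q$ used for member $i$ in Step 2 satisfies
$$|q|\le\tfrac12|p_{-i}|+9r\le\tfrac12|y_{-i}|+12r.$$
Let $q'$ straddle $q$ and $v_{-i}$ with margin 3. Then
$$|q'|\le\tfrac14|y_{-i}|+\tfrac12|v_{-i}|+10r.$$
Both vectors satisfy (3) for the pair $y,v$. So there are witnesses $w,w'$ in the tube of $q'$, and a witness $z$ in the tube of $q$, with
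$$y_i<w_i<z_i<w'_i<v_i.$$

By (4), all three have norm at most $R_4+O(1)$. Proposition 3.6 then gives $z\in Y_i$. By Proposition 3.5, both $w$ and $w'$ are tied outside $i$ with $v$ and with every element of $Y_i$. So $K$ contains member $i$'s comparisons for all these pairs.

Let $a,b$ be the entries found by bisection in $Y_i$. The entry $z$ is listed above $b$, because either $b$ is the dummy, or $b_i<y_i$ and $K$ contains $z\succ_iw\succ_ib$. Hence $a$ is a real entry that equals $z$ or is listed below it. If $K$ contained $a\succ_iw'$, it would contain $a\succ_iz$, contrary to the listing. So $K$ contains $w'\succ_ia$, and $K'$ contains
$$v\succ_iw'\succ_ia\succ_iy.$$
This proves the claim.

Let $Z$ be the number of triples $(y,v,i)$, with $v\in X$, that are not separated. For all but at most $Z$ central alternatives, $K'$ contains all $r$ comparisons with $y$. By Proposition A.2, $\mathbb EZ=O(1)$.

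*Step 3, remote alternatives.* For this part, apply $\Phi$ to all scores. The score vectors then lie in $(0,1)^r$ and have densities between $c$ and $C$. Put $\theta=N^{-1/(2r)}$. For a small constant $c_0>0$, consider three events.

1. Some $y_j$ is within $\theta$ of 0, of 1, or of the $j$-th score of a remote element of $X$. Given a typical $X$, this has probability $O(\theta N^{5\gamma})$.
2. The cubes $y+(0,\theta)^r$ and $y-(0,\theta)^r$ lie in $(0,1)^r$, and one of them contains fewer than $2c_0\sqrt N$ elements of $X$. Since $N\theta^r=\sqrt N$, Chernoff's bound, applied given $y$, shows that this has probability $O(1/N)$.
3. $Z\ge c_0\sqrt N$. By Markov's inequality, this has probability $O(N^{-1/2})$.

Suppose that none of these events occurs. Since $N^{5\gamma}<c_0\sqrt N$, each of the two cubes contains a central alternative whose $r$ comparisons with $y$ are all in $K'$. Call these $z^+$ and $z^-$. Then $z^+$ dominates $y$, and $y$ dominates $z^-$.

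Because the first event does not occur, each member compares a remote $v$ with $z^+$ and $z^-$ just as with $y$. So $v\to y$ implies $v\to z^+$, and $y\to v$ implies $z^-\to v$. Step 3 therefore asks about no remote alternative.

There are at most $N^{5\gamma}$ remote alternatives. Their expected contribution is thus
$$O\big(N^{5\gamma}(\theta N^{5\gamma}+N^{-1/2})\big)=O(1).\qquad\square$$

Propositions 4.1 and 4.2 together prove Theorem 3.

### 4.3 Describing and sorting

*Proof of Theorem 1.* Insert the alternatives one at a time, in a fixed order, using the searching procedure. The restriction of the committee to each initial segment is $\lambda$-random. By Proposition 4.2, the expected total number of kept answers is $O(N)$. The teacher presents these answers as examples. By Proposition 4.1 and induction, any tournament in *rMaj* containing them agrees with $T$ on every initial segment, and so equals $T$.

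Conversely, fewer than $N-1$ examples form a disconnected graph on $X$. Take one component. Move it to the top of every ordering, preserving the order within it and within its complement. Alternatively, move it to the bottom. These two profiles induce different tournaments, and both agree with all the examples. □

*Proof of Theorem 2.* The same sequence of insertions defines a polynomial-time learner that is always correct. Its expected number of questions is at most
$$\sum_{n=1}^{N-1}\big(r\lceil\log(n+1)\rceil+O(1)\big)=rN\log N+O(N).$$

For the lower bound, the answers received by a correct learner form a prefix code for $T$. So their expected number is at least the entropy $H(T)$. For a randomized learner, apply this after fixing its random choices.

Let $\Pi$ be the true profile, with its original numbering. By Definition 2.1, each profile has probability at most $\lambda^{-N}(N!)^{-r}$. Hence $H(\Pi)\ge r\log N!-O(N)$.

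Let $\rho(T)$ be the number of realizations of $T$, and suppose that $X$ is typical. By (1), each realization satisfies $K$ after renumbering. Its restriction to the central alternatives is then determined by $U$ binary choices. Each remote alternative can be inserted into each ordering in at most $N$ ways. Therefore
$$\log\rho(T)\le\log r!+U+rN^{5\gamma}\log N.$$
For atypical $X$, we use $\log\rho(T)\le rN\log N$. Propositions 3.8 and A.1 now give $H(\Pi\mid T)\le\mathbb E\log\rho(T)=O(N)$. It follows that
$$H(T)=H(\Pi)-H(\Pi\mid T)\ge rN\log N-O(N).\qquad\square$$

### 4.4 Economic interpretations

Salant observed that in the worst case, access to the individual members is far more informative than access to the committee. For typical committees this advantage almost disappears. Sorting each member's ordering separately takes $rN\log N+O(N)$ questions. By Theorem 2, questions addressed to the committee determine its choices at the same cost, up to a linear term.

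Proposition 3.8 explains why. With many alternatives, announcing only the winners conceals little about the members. Set aside the remote alternatives, of which there are typically at most $N^{1/(4r)}$. The announcements then reveal all but an expected $O(N)$ of the members' individual comparisons, up to the members' names.

## 5 Concluding remarks

The quadratic cost of exact learning comes from exceptional committees, and a fixed amount of noise removes it. On average, describing, sorting and searching have the same orders of growth for a committee as for one decision-maker.

Our results concern fixed $r$ and growing $N$. The use of a Ramsey theorem makes the implied constants, and the degree of the polynomial running time, very large. We have not determined how the constant in Theorem 1 depends on $r$. We have also not determined what happens when $r$ grows with $N$, or when the noise vanishes as $N$ grows. Some dependence on the noise is unavoidable, since without it Salant's worst-case bound applies.

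## Appendix

## A Probabilistic estimates

**Proposition A.1.** *The set $X$ is typical with probability $1-O(N^{-2})$.*

*Proof.* Conditions (T1)–(T3) concern $(\log N)^{O(1)}$ counts. Each count is a sum of independent indicators.

In (T1), every mean is at least $cs^rN^\gamma$, by (N1).

For (T2), property (N1) gives $\Pr(|x|>R)=O((1+R)^{r-1}e^{-R})$. So the expected number of alternatives of norm greater than $R_\ell$ is $O(N^{\ell\gamma}\log^{r-1}N)$. For $\ell=2$ and $\ell=4$, this is smaller than the stated threshold by a power of $N$.

In (T3), count the scores below $t$ if $t\le0$, and those above $t$ otherwise. By (N2), the mean is $Ne^{-|t|}/2\ge cN^{3\gamma}$, and the permitted relative error is $1/50$.

In every case, Chernoff's bound gives a failure probability of at most $\exp(-N^{\gamma/2})$. A union bound completes the proof. □

**Proposition A.2.** *For any two given alternatives $u,v\in X\cup\{y\}$, the probability that $(u,v,i)$ is not separated for some $i$ is $O(1/N)$.*

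*Proof.* Fix $i$ in the original numbering, and condition on the scores of $u$ and $v$. Put $D=|u_{-i}|+|v_{-i}|$ and $\Delta=|\Phi(u_i)-\Phi(v_i)|$. Separation requires $O((1+D)^r)$ boxes to be nonempty. By (N1) and (3), each of the at least $N-2$ other elements of $X$ falls in a given box with probability at least $c\Delta e^{-D/2}$. So the conditional probability of failure is at most
$$C(1+D)^r\exp\big(-cN\Delta e^{-D/2}\big).$$

By (N1), we lose only a constant factor by taking the expectation as if all coordinates of $u$ and $v$ were independent Laplace variables. Then $\Delta$ has density at most 2 and is independent of $D$. Integrating over $\Delta$ leaves
$$O(1/N)\cdot\mathbb E\big[(1+D)^re^{D/2}\big].$$
The last expectation is finite, because $D$ is a sum of $2r-2$ independent exponential variables of mean 1. □

The last estimate is a crude form of known bounds on the width of random orders (see Winkler [12]). We include a proof because our score vectors need not be identically distributed.

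**Proposition A.3.** *The set $X$ can be partitioned into $\kappa$ chains of the coordinatewise order, where $\mathbb E\kappa=O(N^{1-1/r}\log N)$.*

*Proof.* Apply $\Phi$ to all scores, and divide $(0,1)^r$ into $n^r$ equal cells, where $n=\lceil N^{1/r}\rceil$. The number $\xi$ of alternatives in a cell is a sum of independent indicators with mean $O(1)$. So $\mathbb Ee^\xi=O(1)$. By Jensen's inequality, the largest of these numbers, $\xi^*$, satisfies $\mathbb E\xi^*\le\ln O(n^r)=O(\log N)$.

The cells lie on at most $rn^{r-1}$ diagonals in the direction $(1,\dots,1)$. Points in different cells of one diagonal are comparable. So the alternatives on each diagonal split into at most $\xi^*$ chains. □
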